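# High-Accuracy Distributed Composite Optimization with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how much memory a network needs in order to solve a non-smooth convex composite problem to high accuracy. Let the objective be convex and 1-Lipschitz on the unit ball of $\mathbb R^n$, and let the accuracy be $\varepsilon=n^{-\ell}$ with $1\le \ell\le n$. We give a randomized algorithm that stores $O(n^{5/3}\log^5 n\,\log(1/\varepsilon))$ bits and evaluates the objective $n^{O(\log 2\ell)}$ times. As is usual for memory–query trade-offs, local computation and a read-only random string are free. The earlier bounds for this much memory are polynomial in $1/\varepsilon$ or exponential in a power of $n$. The algorithm never stores a preconditioner. It keeps about $n^{2/3}$ vectors, from which the oracle can regenerate one. On a connected network these vectors can be divided among the agents, and agent-specific convex constraints are allowed.

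**Keywords:** distributed optimization; non-smooth convex function; memory–query trade-off; oracle complexity

**MSC:** 68W15; 90C25; 90C60

## 1. Introduction

Consider $m$ agents, of which the $i$-th privately holds
$$F_i(x)=f_i(x)+g_i(x),\tag{1}$$
with $f_i$ smooth and convex and $g_i$ convex but not smooth. By exchanging messages with their neighbors, they are to solve
$$F^*=\min_{x\in\mathbb B}F(x),\qquad F=\frac1m\sum_{i=1}^mF_i,\tag{2}$$
where $\mathbb B$ is the unit ball of $\mathbb R^n$.

The splitting algorithms of Shi, Ran, Tang and Wu [1], like those of [2,3], keep only a few vectors per agent and link. Such algorithms have no good general guarantee at high accuracy, and with agent-specific $g_i$ no dimension-free linear rate is possible [4]. Cutting-plane methods [5] depend only logarithmically on the accuracy $\varepsilon$, but they store about $n^2$ numbers. This leaves open whether high accuracy requires the network to hold a matrix.

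For one agent, this is the memory–query problem of Woodworth and Srebro [6]. Most progress has been on lower bounds. Subquadratic memory rules out a near-linear number of queries [7–9]. For feasibility problems with a separation oracle and $\varepsilon\ge e^{-n^{o(1)}}$, deterministic algorithms with $n^{2-\Omega(1)}$ bits need a number of queries polynomial in $1/\varepsilon$ [10].

The closest upper bound is the recursive cutting-plane method of Blanchard, Zhang and Jaillet [11]. For an integer $p\le n$, it uses $O((n^2/p)\log(1/\varepsilon))$ bits and $(O((n/p)\log(1/\varepsilon)))^p$ queries. Faster low-memory methods are known for objectives with a special multi-scale structure [12]. For $\varepsilon=n^{-\ell}$ with $1\le\ell\le n$, the general bounds compare as follows.

| Method | Memory, in units of $\log(1/\varepsilon)$ bits | Queries |
|---|---|---|
| Subgradient method | $O(n)$ | $O(n^{2\ell})$ |
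| Cutting planes [5,11] | $O(n^2)$ | $O(n\ell\log n)$ |
| Recursive cutting planes [11] | $O(n^{5/3})$ | $n^{O(n^{1/3})}$ |
| Theorem 1 | $O(n^{5/3}\log^5n)$ | $n^{O(\log 2\ell)}$ |

**Contributions:**

1. Theorem 1 proves the last row for every convex 1-Lipschitz function on $\mathbb B$, in the randomized query model of Definition 1. The exponent of $n$ falls from $O(\ell)$ to $O(\log2\ell)$. In particular, for $\varepsilon=2^{-\mathrm{polylog}\,n}$ the number of queries is $n^{O(\log\log n)}$. To our knowledge, this is the first algorithm with $n^{2-\Omega(1)}\log(1/\varepsilon)$ memory whose query count is quasi-polynomial in $n$ and $\log(1/\varepsilon)$.
2. The main step (Lemma 11) compresses the geometry of an ill-conditioned norm. About $n^{2/3}$ stored vectors and an oracle for the norm regenerate an ellipsoid that approximates its unit ball within a fixed power of $n$.
3. Theorem 2 runs the algorithm on a spanning tree of a connected network. If $m\ge n^{2/3}$, each agent stores only polylogarithmically many vectors.

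Several ingredients come from earlier work. The outer loop is pure adaptive search [13], and the metric update is a form of space dilation [14]. Gradients are obtained from values at randomly perturbed points, as in [15]. The damping of high harmonics by averaging over a subspace is used in [16], and the iteration of matrix Khintchine inequalities appears in [17].

**Organization:** Section 2 fixes the model and collects known tools. Section 3 builds the algorithms, and Section 4 analyzes them. Section 5 treats local constraints. Section 6 states what remains open.

## 2. Preliminaries

Throughout, $\varepsilon=n^{-\ell}$ with $1\le\ell\le n$, and $b=\log_2(1/\varepsilon)$. We assume that $n$ exceeds an absolute constant, since otherwise a grid search proves all the claims. The letters $C,c$ denote positive absolute constants, and *poly* means $n^{O(1)}$.

Stored numbers are rounded to $O(b)$ bits. An error is *negligible* if it can be made smaller than any prescribed fixed power of $\varepsilon$ by increasing the working and oracle precisions.

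We write $\|u\|_M^2=u^{\mathsf T}Mu$. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{(d)}$ is the sum of the $d$ largest singular values. The symbols $z,z'$ denote independent standard Gaussian vectors, and $\|\cdot\|_{L^2}$ refers to Gaussian measure. We use three standard facts [18].

- **(G1)** If $h$ is a norm with $\mathbb Eh(z)\le1$, then $h\le\sqrt{\pi/2}\,\|\cdot\|$ and $\mathbb Eh(z)^2\le3$. Also, $\mathbb Eh(\Sigma^{1/2}z)$ is nondecreasing in $\Sigma$.
- **(G2)** Let $\Psi_D$ be the degree-$D$ Hermite component of a vector-valued function $\Psi$. Then $\|(\nabla\Psi)_D\|_{L^2}^2=(D+1)\|\Psi_{D+1}\|_{L^2}^2$. For $\rho$-correlated standard Gaussians $y,y'$, we have $\mathbb E\langle\Psi_D(y),\Psi_{D'}(y')\rangle=\mathbf 1_{D=D'}\rho^D\|\Psi_D\|_{L^2}^2$.
- **(G3)** A polynomial $\psi$ of degree at most four satisfies $\|\psi\|_{L^2}+\|\nabla\psi\|_{L^2}\le C\,\mathbb E|\psi(z)|$.

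**Lemma 1** ([19], Section 4.1)**.** *For $n_1\times n_2$ matrices $A_i$,*
$$\mathbb E\Big\|\sum_iz_iA_i\Big\|^2\le C\log(n_1+n_2)\max\Big\{\Big\|\sum_iA_iA_i^{\mathsf T}\Big\|,\Big\|\sum_iA_i^{\mathsf T}A_i\Big\|\Big\}.$$

**Lemma 2** ([20])**.** *Let $0<q\le1/2$, and draw at least $C(n/q)\log(n/q)$ independent samples from a distribution on $\mathbb R^n$. With probability at least $1-e^{-n}$, they meet every set $\{a:|\langle a,u\rangle|>\tau\}$ that has probability at least $q$.*

**Lemma 3** ([21])**.** *Let $Q$ be convex, with $\mathbb B\subset Q\subset R\mathbb B$. Start the lazy ball walk from a density at most twice the uniform one. For a suitable step radius $(nR/\eta)^{-O(1)}$, it is within total variation $\eta$ of uniform after $(nR/\eta)^{O(1)}$ steps.*

Applying Lemma 3 successively to the bodies $Q\cap2^{i/n}\mathbb B$ samples from $Q$ while storing $O(1)$ vectors. We use it with $R,1/\eta\le$ poly. Rounding is then harmless, and so are membership errors at negligible distance from the boundary. Indeed, each proposal is uniform in a ball of radius $1/$poly, so the exact and rounded walks make the same decisions except with negligible probability.

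**Definition 1.** *An algorithm uses $S$ bits of memory if it retains at most $S$ bits between oracle calls. It may compute freely between calls. It may also read, repeatedly, a random string that is independent of the problem.*

The randomized lower bounds of [7,9] also allow such a string.

**Definition 2.** *A* table *is an $n\times n$ matrix with dyadic $O(b)$-bit entries that is not stored. An entry is* looked up *by recomputing it from the stored data, the random string and the oracle. A* $\kappa$-frame *for a norm $N$ is a table $A$ such that*
$$\|u\|/\kappa\le N(Au)\le\|u\|\qquad\text{for all }u.$$

**Lemma 4.** *Let $M$ be a table with $\varepsilon^{C}I\preceq M\preceq\varepsilon^{-C}I$ and Cholesky factorization $M=R^{\mathsf T}R$. Any entry of $R^{-1}$ can be computed with negligible error using poly look-ups and $O(nb)$ additional bits.*

**Proof.** Each nonzero entry is, up to sign, a minor of $M$ divided by the square root of a product of two leading principal minors. After scaling, these minors are integers of $O(nb)$ bits. Modulo a prime larger than $n$, Newton's identities give a determinant from the traces of the powers of the matrix, as in [22]. Repeated matrix–vector products give these traces while storing $O(n)$ residues. Chinese remaindering over poly primes of $O(\log n)$ bits recovers the integer. □

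**Assumption 1.** *The function $F$ is convex and 1-Lipschitz on $\mathbb B$, with $F(0)=0$. The oracle evaluates a fixed function $\tilde F$ on $\mathbb B$ with $|\tilde F-F|\le\varepsilon^{C_0}$, where $C_0$ is a sufficiently large absolute constant.*

An exact value oracle or first-order oracle satisfies this requirement.

**Assumption 2.** *The network is undirected and connected. The agents are numbered and know their neighbors in a rooted spanning tree of height $D_{\mathcal G}$. Each $F_i$ satisfies Assumption 1, and its oracle is available to agent $i$.*

## 3. Algorithm Development

A frame makes a sublevel set well conditioned, so that Lemma 3 applies to it. The sublevel set changes as the algorithm advances, and the frame deteriorates. We therefore need to replace a poor frame by a good one whose description is short and does not refer to its predecessor.

Fix
$$\kappa=n^{76},\quad\sigma=n^{-30}\kappa^{-2},\quad d=\lceil n^{2/3}\rceil,\quad k=T=\lceil n^{1/3}\log^2n\rceil,\quad J=\lceil\log_2(9\ell)\rceil.$$
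Let $Z$ be a standard Gaussian $n\times k$ matrix, and let $\theta$ be uniform on the unit sphere of $\mathbb R^k$.

Algorithms 1 and 2 receive a norm $N$ that can be evaluated with negligible error and satisfies
$$\|u\|\le N(u)\le\varepsilon^{-9}\|u\|,\tag{3}$$
together with a $\kappa$-frame $A$ for it. Each random choice has its own segment of the random string, so repeating a look-up gives the same answer.

### 3.1. Selecting Keys

Algorithm 1 looks for a few subspaces along which the curvature of $N$ is visible in every direction. It works in the coordinates given by $A$, where $\|u\|/\kappa\le N(u)\le\|u\|$. In these coordinates put $N_\sigma(y)=\mathbb EN(y+\sigma z)$.

> **Algorithm 1** Key selection
>
> Set $M_0=I$. **For** $t=0,1,\dots$, with $M_t=R_t^{\mathsf T}R_t$, **do:**
>
> 1. Estimate $\Phi_t=\mathbb EN(R_t^{-1}z)$, and store a power of two $\phi_t\in[\Phi_t,4\Phi_t]$.
> 2. Let $t_0$ be the first index with $\phi_{t_0}\le1/\kappa$. Stop at the first index $t_1>t_0$ with $\phi_{t_1}\le n^{-12}\phi_{t_0}$.
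> 3. Draw fresh $Z,z$, and store the *key* $(Y_t,v_t)=\phi_t^{-1}R_t^{-1}(Z,z)$.
> 4. Let $X_t=\mathbb E_\theta\nabla^2N_\sigma(Y_t\theta)$. Define a table $\tilde X_t$ with $X_t\preceq\tilde X_t\preceq X_t+\sigma I$, and set $M_{t+1}=M_t+n^2\phi_t^{-2}\tilde X_t$.
>
> **Output:** the keys with $t_0\le t<t_1$, converted to the original coordinates.

Steps 1 and 4 use averages of poly samples. For Step 4, we average $\sigma^{-2}N(Y_t\theta+\sigma z)(zz^{\mathsf T}-I)$ and add $\sigma I/2$. By (G1) and Chebyshev's inequality, each step meets its specification with probability at least $1-n^{-8}$.

### 3.2. Rebuilding a Frame

A gradient $a$ of $N$, which we call a *cut*, satisfies $|\langle a,u\rangle|\le N(u)$ for all $u$. Algorithm 2 collects cuts near the selected subspaces. A randomly tilted line search steers it toward the places where $N$ bends.

Put $\delta=n^{-14}$ and $s=\varepsilon^{C_1}$. The large constant $C_1$ is chosen before the working and oracle precisions.

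> **Algorithm 2** Frame renewal
>
> Set $B_0=I$ and $\kappa_0=\varepsilon^{-9}$. **For** $j=0,\dots,J-1$ **do:**
>
> 1. Run Algorithm 1 with the old frame $A$ and fresh randomness, and store its output. Put $\xi_j=n^{-25}/\kappa_j$.
> 2. For each key $(Y,v)$ of this run, define $n^{47}$ independent cuts as follows. Draw $\theta$, $e\sim\mathcal N(0,\xi_j^2B_j^{-1})$, $\zeta\sim\mathcal N(0,s^2I)$, and $\lambda$ uniform on $[-n,n]$. Set
> $$r^*=\arg\min_{|r|\le\delta}\{N(Y\theta+e+rv)-\lambda r\},\qquad a=\nabla N(Y\theta+e+r^*v+\zeta).$$
> 3. Let $\Gamma_j$ be the average of $aa^{\mathsf T}$ over all these cuts. Define the table $B_{j+1}$ by rounding $(B_j+\Gamma_j)/3$, and put $\kappa_{j+1}=n^{27}\sqrt{\kappa_j}$.
>
> **Output:** the table obtained by rounding $R^{-1}/(2\kappa_J)$, where $B_J=R^{\mathsf T}R$.

The line search is done by ternary search, and the gradient by forward differences.

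**Remark 1.** *The matrices and cuts are never stored. A look-up in $M_t$ needs no look-up in an earlier $M_{t'}$, because $\tilde X_{t'}$ is computed directly from the stored $Y_{t'}$. The only recursion of nonconstant depth is from $B_{j+1}$ to $B_j$. Once its keys are stored, the new frame does not use the old one.*

### 3.3. The Main Iteration

> **Algorithm 3** Minimization with subquadratic memory
>
> Set $\alpha=+\infty$, $o=0$ and $A=I$. Write $Q=\{x\in\mathbb B:F(x)\le\alpha\}$. **Repeat** $n^3$ times:
>
> 1. Sample $x$ from $Q$ by Lemma 3 with $\eta=n^{-20}$, in the coordinates $u\mapsto o+Au$. Put $\alpha'=\min\{\alpha,\tilde F(x)\}$, and let $Q'$ be the corresponding sublevel set.
> 2. Draw up to $n^5$ more samples from $Q$. Let $o'$ be the first one in $Q'$.
> 3. Let $N'$ be the norm with unit ball $(Q'-o')\cap(o'-Q')$. Apply Algorithm 2 to $N'$ and the rounded table $n^{-13}A/2$, obtaining $A'$.
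> 4. Replace $(\alpha,o,A)$ by $(\alpha',o',A')$, and erase the old keys.
>
> **Output:** the queried point with the smallest oracle value.

If a subroutine fails to return within the resource bounds proved below, the algorithm stops and gives this output immediately.

## 4. Convergence Analysis

### 4.1. Hessians Averaged over a Random Subspace

In this subsection, $h$ is a norm with $\mathbb Eh(z)\le1$, and $\varphi(y)=\mathbb Eh(y+w)$. The shift $w$ is an integrable random vector with an independent, centered, nondegenerate Gaussian summand. Thus $\varphi$ is smooth and convex, with
$$|\langle\nabla\varphi,u\rangle|\le h(u),\qquad\|\nabla\varphi\|^2\le2.$$
Put
$$H=\nabla^2\varphi,\qquad\bar H=\mathbb EH(z),\qquad X=\mathbb E_\theta H(Z\theta).$$

Integration by parts gives $\operatorname{tr}\bar H=\mathbb E\langle z,\nabla\varphi\rangle\le1$. More generally, for $\psi\ge0$ in the Gaussian Sobolev space,
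$$\mathbb E[\psi\operatorname{tr}H]=\mathbb E[\psi\langle z,\nabla\varphi\rangle]-\mathbb E\langle\nabla\psi,\nabla\varphi\rangle\le2\|\psi\|_{L^2}+2\|\nabla\psi\|_{L^2}.\tag{4}$$
By (G3), the right side is at most $C\,\mathbb E\psi$ when $\psi$ is a nonnegative polynomial of degree at most four.

The first lemma combines convexity with the symmetry of fourth derivatives. Here $H_2$ is the degree-two Hermite component of $H$.

**Lemma 5.** *If $\Pi$ is an orthogonal projector with $\Pi\bar H\Pi\preceq\beta I$, then $\mathbb E\|\Pi H_2(z)\Pi\|_F^2\le C\sqrt\beta\log n$.*

**Proof.** The tensor $W=\mathbb E\nabla^4\varphi(z)$ is fully symmetric, and
$$W_{ijpq}=\mathbb E[H_{ij}(z_pz_q-\delta_{pq})].$$
Let $S$ be $W$ with its first two indices projected by $\Pi$. Put $S(z)=S(\cdot,\cdot,zz^{\mathsf T}-I)$. Then $\Pi H_2\Pi=S(z)/2$, and
$$2\,\mathbb E\|\Pi H_2\Pi\|_F^2=\|S\|_F^2=\mathbb E\langle H,S(z)\rangle\le\mathbb E[\|S(z)\|\operatorname{tr}H].\tag{5}$$

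We first bound two flattenings of $S$. Let $u=\Pi u$ be a unit vector, and let $U$ be a three-index tensor of unit Frobenius norm. Put $y_j=\sum_{p,q}U_{jpq}(z_pz_q-\delta_{pq})$, so that $\mathbb E\|y\|^2\le2$. Since $H\succeq0$, inequality (4) gives
$$W(u,U)=\mathbb E\,u^{\mathsf T}Hy\le\sqrt\beta\,\big(\mathbb E[\|y\|^2\operatorname{tr}H]\big)^{1/2}\le C\sqrt\beta.$$

Next, let $U=\Pi U$ and $U'$ be matrices of unit Frobenius norm. We have $\langle H,U\rangle^2\le\operatorname{tr}(U^{\mathsf T}HU)\operatorname{tr}H$. The symmetry of $W$, Cauchy–Schwarz and (4) then give
$$\sum W_{ijpq}U_{ip}U'_{jq}=\mathbb E\big[\langle H,U\rangle(z^{\mathsf T}U'z-\operatorname{tr}U')\big]\le C\sqrt\beta.$$
Hence the flattenings $i\,|\,jpq$ and $ip\,|\,jq$ of $S$ have operator norm at most $C\sqrt\beta$.

Let $V(z)$ be the $n\times n^2$ matrix with entries $V_{i,(j,p)}=\sum_qS_{ijpq}z_q$. Lemma 1 and the two flattening bounds give $\mathbb E\|V(z)\|^2\le C\beta\log n$. Given $z$, the matrix $S(\cdot,\cdot,z',z)$ is a symmetric Gaussian series with variance matrix $VV^{\mathsf T}$. A second use of Lemma 1 gives
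$$\mathbb E\|S(\cdot,\cdot,z',z)\|^2\le C\beta\log^2n.$$

Now $zz^{\mathsf T}-I=\mathbb E_{z'}[y_+y_-^{\mathsf T}+y_-y_+^{\mathsf T}]$, where $y_\pm=(z\pm z')/\sqrt2$ are independent standard Gaussians. By Jensen's inequality, $\psi=\|S(z)\|$ therefore satisfies $\|\psi\|_{L^2}\le C\sqrt\beta\log n$. Also $\|\nabla\psi\|\le2\|V(z)\|$. Applying (4) to (5) finishes the proof. □

**Lemma 6.** *The following estimates hold.*

1. *$\mathbb E\|X-\bar H\|_{(d)}\le C\big(d^{1/4}\sqrt{(\log n)/k}+\sqrt d/k\big)$.*
2. *$\operatorname{Var}(\operatorname{tr}X)\le18/k$.*
3. *If $X'$ is defined from the same $h$ and $Z$ with another shift $w'$, then $\mathbb E\|X-X'\|_F\le2(\mathbb E\|w\|+\mathbb E\|w'\|)$.*

**Proof.** By (G2), averaging over $\theta$ multiplies the squared norm of a degree-$D$ component by $\mu_D=\mathbb E\langle\theta,\theta'\rangle^D$. The odd moments vanish, and $\mu_{D+2}=\mu_D(D+1)/(D+k)$. For $k\ge6$, this recurrence shows that $(D+1)\mu_D$ and $(D+1)(D+2)\mu_D$ are nonincreasing over even $D$. Hence
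$$(D+1)\mu_D\le\frac3k\ \ (D\ge2),\qquad(D+1)\mu_D\le\frac{15}{k^2}\ \ (D\ge4),\qquad(D+1)(D+2)\mu_D\le2.\tag{6}$$

*Part 1.* Write $X-\bar H=X^{(2)}+X^{(\ge4)}$ according to degree. Since $\|\nabla\varphi\|^2\le2$, (G2) and (6) give $\mathbb E\|X^{(\ge4)}\|_F^2\le30/k^2$. This part contributes at most $C\sqrt d/k$.

Order the eigenvectors of $\bar H$ by decreasing eigenvalue, and let $\Pi_i$ project onto those of index at least $2^i$. Since $\operatorname{tr}\bar H\le1$, we have $\Pi_i\bar H\Pi_i\preceq2^{-i}I$. In the decomposition
$$X^{(2)}=\sum_{i\ge0}\big(\Pi_iX^{(2)}\Pi_i-\Pi_{i+1}X^{(2)}\Pi_{i+1}\big),$$
the $i$-th term has rank at most $2^{i+1}$. By Lemma 5, its expected Frobenius norm is at most $C2^{-i/4}\sqrt{(\log n)/k}$. Multiplying by $\min\{2^{i+1},d\}^{1/2}$ and summing proves Part 1.

*Part 2.* We have $\operatorname{tr}H=\langle z,\nabla\varphi\rangle-\sum_DD\varphi_D$. The first term has second moment at most 3, and $\sum_DD\|\varphi_D\|_{L^2}^2\le2$. By (6), the variance is at most $2(3/k+6/k)$.

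*Part 3.* Take a small common Gaussian summand out of $w$ and $w'$, and use it to smooth $h$ to a function $\varphi_0$. By Jensen's inequality, the remaining shifts have no larger expected norms. For every fixed $y$, (G2) and the last bound in (6) give
$$\mathbb E\|\mathbb E_\theta\nabla^3\varphi_0(Z\theta+y)\|_F^2\le4.$$
Integrate along the segment between the two remaining shifts, and then average over them. □

**Lemma 7.** *Let $P$ be an orthogonal projector of rank at most $d$ with $\langle P,\bar H\rangle\ge1/10$. Then*
$$\mathbb E\varphi((I-P/2)z)\le\mathbb E\varphi(z)-c/\sqrt d.$$

**Proof.** For $0\le r\le1/2$, integration by parts gives
$$-\frac{d}{dr}\mathbb E\varphi((I-rP)z)=(1-r)\,\mathbb E\langle P,H((I-rP)z)\rangle\ge0.\tag{7}$$
Let $d'$ be the rank of $P$, and let $q=\|Pz\|^2$. By (4), $\mathbb E[(q-d')^2\langle P,H\rangle]\le Cd$. So for a large constant $C'$, the set $\{q\le d'+C'\sqrt d\}$ contributes at least $1/20$ to $\mathbb E\langle P,H\rangle$.

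The logarithm of the density of $(I-rP)z$ relative to that of $z$ is
$$-d'\log(1-r)-\tfrac q2\big((1-r)^{-2}-1\big)\ge-(q-d')r-4qr^2.$$
On that set, this is at least $-C$ whenever $r\le1/(2\sqrt d)$. For these $r$, the quantity in (7) is therefore at least $c$. Integrating over $r$ proves the claim. □

### 4.2. The Keys See Every Direction

Put $\|u\|_t=\phi_t\|u\|_{M_t}$. The *round coordinates* are those given by $\phi_t^{-1}R_t^{-1}$. In them, $\|\cdot\|_t$ is Euclidean, the key is standard Gaussian, and $N$ becomes a norm $h$ with $1/4\le\mathbb Eh(z)\le1$. We regard Hessians as quadratic forms when changing coordinates.

**Lemma 8.** *With probability at least $1-n^{-6}$, Algorithm 1 stops with $t_1\le T$, and:*

1. *$N(u)/2\le\|u\|_t\le n^{11}N(u)$ for all $u$ and all $t_0\le t\le t_1$;*
2. *for every $u$, some $t\in[t_0,t_1)$ satisfies $u^{\mathsf T}X_tu\ge n^{-3}\|u\|_t^2$.*

**Proof.** We follow the first $T$ rounds and discard the events on which Step 1 or Step 4 fails.

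*Size of the metric.* The lower bound in Part 1 follows from (G1) and holds in every round. By John's theorem, there is a Euclidean norm $|\cdot|$ with $N\le|\cdot|\le\sqrt nN$. In this paragraph, take traces in a basis that is orthonormal for $|\cdot|$, and put $\rho_t=(\operatorname{tr}M_t)^{1/2}$. Then $\rho_0\le\kappa\sqrt n$.

In this basis, $N_\sigma$ is 1-Lipschitz and $y=Y_t\theta$ has covariance $\phi_t^{-2}M_t^{-1}$. Conditionally on the past,
$$\mathbb E\operatorname{tr}X_t=\mathbb E\langle\nabla N_\sigma(y),\phi_t^2M_ty\rangle\le\phi_t\rho_t.$$
We also discard the event $\operatorname{tr}X_t>n^8\phi_t\rho_t$, whose probability is at most $n^{-8}$. Since $\sigma\rho_0^2\le1$, Step 4 gives
$$\rho_{t+1}^2\le\rho_t^2+n^{10}\rho_t/\phi_t+n^2/\phi_t^2,\qquad\text{so}\qquad\rho_{t+1}\le\rho_t+n^{10}/\phi_t.\tag{8}$$
The sequence $\Phi_t$ is nonincreasing, so $\phi_t\le4\phi_{t'}$ for $t'\le t$. For $t\ge t_0$, summing (8) gives
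$$\phi_t\rho_t\le4\sqrt n+4Tn^{10}\le n^{10.5}.$$
As $\|u\|_t\le\phi_t\rho_t\sqrt n\,N(u)$, Part 1 follows.

The last inequality also gives $\phi_t\ge1/(2\sqrt n\rho_t)$. Before round $t_0$ we have $\phi_t>1/\kappa$, so (8) shows that $\rho_{t_0}$ and $1/\phi_{t_0}$ are at most poly. By the stopping rule and (8), $\rho_t$ and $1/\phi_t$ then stay at most poly throughout.

*Number of rounds.* Work in round coordinates with $\varphi=N_\sigma$, and note that $0\le\varphi-h\le\sigma\sqrt n$. The bounds in Parts 1 and 2 of Lemma 6 are $o(1)$ for our $d$ and $k$. Also,
$$\operatorname{tr}\bar H\ge\mathbb E\varphi(z)-\varphi(0)\ge1/5.$$
So with conditional probability at least $1/2$, we have $\operatorname{tr}X_t\ge1/6$ and $\|X_t-\bar H\|_{(d)}\le1/20$. Call such a round *successful*.

In a successful round, let $P$ be the spectral projector of $X_t$ for the eigenvalues at least $3/n^2$. Then $\phi_t^2M_{t+1}\succeq I+3P$ in round coordinates. There are two cases.

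- If $\operatorname{rank}P>d$, then $\det M_{t+1}\ge4^d\det M_t$.
- Otherwise $\langle P,\bar H\rangle\ge1/6-3/n-1/20\ge1/10$. Lemma 7 and (G1) give $\Phi_{t+1}\le(1-c/\sqrt d)\Phi_t$.

In the coordinates of $A$, we have $I\preceq M_t\preceq\text{poly}\cdot I$ and $1/\text{poly}\le\Phi_t\le\sqrt n$. The number of successful rounds is therefore at most
$$C(n/d+\sqrt d)\log n=O(n^{1/3}\log n)=o(T).$$
By Azuma's inequality, the algorithm stops within $T$ rounds, except with further probability $e^{-cT}$.

*Part 2.* Part 1 and the stopping rule give $\|u\|_{M_{t_1}}\ge(n/2)\|u\|_{M_{t_0}}$. Hence some $t\in[t_0,t_1)$ has increment
$$n^2\phi_t^{-2}u^{\mathsf T}\tilde X_tu\ge\frac{\|u\|_{M_{t_1}}^2}{2T}\ge\frac{\|u\|_{M_t}^2}{2T}.$$
Thus $u^{\mathsf T}\tilde X_tu\ge2n^{-3}\|u\|_t^2$. Finally,
$$u^{\mathsf T}(\tilde X_t-X_t)u\le\sigma\kappa^2N(u)^2\le4n^{-30}\|u\|_t^2.\qquad□$$

### 4.3. From Curvature to Cuts

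The curvature of a non-smooth function may sit on a set that ordinary sampling never meets. The next lemma shows that the tilted line search nevertheless produces useful cuts. We return to the original coordinates.

**Lemma 9.** *Let $N$ satisfy (3). Let $y_0$ be a random vector with an independent Gaussian summand of covariance $\Sigma\succeq\varepsilon^{C}I$. Fix $\tau>0$ and vectors $u,v$ with $N(u)\le2$ and $N(v)\le n$.*

*Let $p$ be the density of $y_0+rv$, with $r$ uniform on $[-\delta,\delta]$. Let $\omega$ be the density of $\zeta$, and put*
$$H=\nabla^2(N*\omega),\qquad\chi=\mathbf 1\{|\partial_uN|>\tau\}.$$
*If $r^*$ minimizes $N(y_0+rv)-\lambda r$ as in Algorithm 2, then*
$$\mathbb E\chi(y_0+r^*v+\zeta)\ge\frac\delta n\int\chi p\,v^{\mathsf T}Hv-s\varepsilon^{-C'},\tag{9}$$
$$\int\chi p\,u^{\mathsf T}Hu\ge\frac12\int p\,u^{\mathsf T}Hu-\tau\|u\|_{\Sigma^{-1}}-s\varepsilon^{-C'},\tag{10}$$
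*where $C'$ depends only on $C$.*

**Proof.** The distributional Hessian of $N$ is a positive semidefinite matrix measure with trace $\Delta N$. Put $q_x(y)=|p(y+x)-p(y)|$. Since $p$ is a mixture of Gaussians with covariance $\Sigma$,
$$\int|\partial_up|\le\|u\|_{\Sigma^{-1}},\qquad\int\|\nabla q_x\|\le\varepsilon^{-O(1)}\|x\|.$$
Integration by parts and (3) give, for all $x,x'$,
$$\int q_x(y-x')\,\Delta N(dy)\le\varepsilon^{-O(1)}\|x\|.\tag{11}$$

*Proof of (9).* All slopes of $r\mapsto N(y_0+rv)$ lie in $[-n,n]$. So on $(-\delta,\delta)$, the conditional law of $r^*$ is $1/(2n)$ times the second derivative of this convex function. Fubini's theorem along lines parallel to $v$ gives
$$\mathbb E\chi(y_0+r^*v+\zeta)\ge\frac\delta n\iint\chi(y+x)\,\omega(x)\,p(y)\,dx\;\partial_v^2N(dy).$$
Replacing $p(y)$ by $p(y+x)$ turns the double integral into $\int\chi p\,v^{\mathsf T}Hv$. By (11), the replacement costs at most $s\varepsilon^{-O(1)}$.

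*Proof of (10).* For $\beta\in\mathbb R$, let $I_\beta=\mathbf 1\{\partial_uN>\beta\}$ and $m_\beta=I_\beta*\partial_u\omega$. By convexity, $I_\beta$ is nondecreasing along $u$, so $m_\beta\ge0$. Moreover, $u^{\mathsf T}Hu=\int m_\beta\,d\beta$.

The function $\partial_u\omega$ is odd, so the kernel
$$\mathcal K(y,y')=\partial_u\omega(y-y')\,(p(y)-p(y'))$$
is symmetric. Using $\int\partial_u\omega=0$ for the first identity below and symmetrization for the second, we obtain
$$\int pm_\beta=\iint I_\beta(y')\,\mathcal K,\qquad\int I_\beta\,pm_\beta=\frac12\iint I_\beta(y)I_\beta(y')\,\mathcal K.$$
Consequently,
$$\int\Big|\int I_\beta\,pm_\beta-\frac12\int pm_\beta\Big|\,d\beta\le\iint|\partial_uN(y+x)-\partial_uN(y)|\,q_x(y)\,|\partial_u\omega(x)|\,dy\,dx.$$
Write the difference of derivatives as an integral of the Hessian along a segment. By (11), the integral over $y$ is at most $\varepsilon^{-O(1)}\|x\|^2|\partial_u\omega(x)|$. The right side is therefore at most $s\varepsilon^{-O(1)}$.

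Up to this total error, each of $I_\beta$ and $1-I_\beta$ carries half of $\int pm_\beta$. We have $\chi\ge I_\beta$ for $\beta>\tau$, and $\chi\ge1-I_\beta$ for $\beta<-\tau$. For each remaining level,
$$\int pm_\beta=-\int(I_\beta*\omega)\,\partial_up\le\|u\|_{\Sigma^{-1}}.$$
Integrating over $\beta$ gives (10). □

**Lemma 10.** *Suppose that $N(u)/\kappa_j\le\|u\|_{B_j}\le N(u)$ for all $u$. Then the same holds with $j+1$ in place of $j$, with conditional probability at least $1-2n^{-6}$.*

**Proof.** Note that
$$\log_n\kappa_j=54+2^{-j}(9\ell-54),\tag{12}$$
so $\kappa_j\le\varepsilon^{-54}$. Write $B=B_j$ and $\xi=\xi_j$. The run of Algorithm 1 at stage $j$ is independent of $B$. We first analyze exact keys, line searches and gradients.

*Two properties of each key.* Consider a round $t\ge t_0$ whose metric satisfies Part 1 of Lemma 8. This condition is determined before its key $(Y,v)$ is drawn. Use the notation of Lemma 9 with $y_0=Y\theta+e$, and take traces and matrix norms in round coordinates. By Gaussian concentration, $N(v)\le n$ except with probability $e^{-cn}$.

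The form $\int pH$ is a subspace average of the kind in Section 4.1, with shift $w=rv+e+\zeta$. Given $v$, the law of this shift does not depend on $Z$. Also,
$$\mathbb E\|w\|_t\le\delta\sqrt n+n^{11}\kappa_j\xi\sqrt n+\mathbb E\|\zeta\|_t\le3n^{-13.5}.$$
The shift defining $X_t$ has expected norm at most $n^{11.5}\sigma$. By Part 3 of Lemma 6 and Markov's inequality, with probability at least $1-n^{-8}$,
$$\Big\|\int pH-X_t\Big\|\le n^{-4}.\tag{13}$$

Next, let $\mathcal D=\{y:v^{\mathsf T}H(y)v<n^{-26}\operatorname{tr}H(y)\}$. Fix $\theta,r,e$, and put $y=Y\theta+rv+e$. Given $y$, the vector $v$ is Gaussian with covariance $I/(1+r^2)$ in round coordinates. If $y\in\mathcal D$, then the component of $v$ along a top eigenvector of $H(y)$ has absolute value at most $n^{-12.5}$. This has conditional probability at most $2n^{-12.5}$.

Integration by parts gives $\mathbb E\operatorname{tr}H(y)\le1$. Hence, with probability at least $1-n^{-8}$,
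$$\int_{\mathcal D}p\operatorname{tr}H\le n^{-4}.\tag{14}$$
Neither (13) nor (14) involves a direction $u$.

*A cut for every direction.* Suppose that the conclusions of Lemma 8 hold, and that every key satisfies $N(v)\le n$, (13) and (14). Given $u\ne0$, choose $t$ by Part 2 of Lemma 8, and scale $u$ so that $\|u\|_t=1$. Put $\tau=n^{-4}\xi/\|u\|_B$. For $C_1$ large, (10) and (13) give
$$\int\chi p\,u^{\mathsf T}Hu\ge\tfrac12(n^{-3}-n^{-4})-n^{-4}-s\varepsilon^{-C'}\ge3n^{-4}.$$
Since $u^{\mathsf T}Hu\le\operatorname{tr}H$, inequality (14) gives $\int\chi p\,v^{\mathsf T}Hv\ge2n^{-30}$. By (9), a cut from this key satisfies $|\langle a,u\rangle|>\tau$ with probability at least $n^{-45}$. By Lemma 2, the sampled cuts include such a cut for every $u$ simultaneously, except with probability $Te^{-n}$.

*Finite precision.* Ternary search with rounded data returns an $\iota$-optimal point $\tilde r$ for the exact line problem, with $\iota$ negligible. Put $\eta=\sqrt\iota$. Comparison with the minimizers for the tilts $\lambda\pm\eta$ gives
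$$r^*(\lambda-\eta)-\eta\le\tilde r\le r^*(\lambda+\eta)+\eta.$$
The function $r^*(\cdot)$ is monotone and bounded by $\delta$, so $\mathbb E|\tilde r-r^*|\le2\eta$. After $\zeta$ is added, the computed and exact points therefore have negligible total variation distance.

At such a point $y$, a forward difference of step $\eta$ along a coordinate vector $x$ errs by at most $\partial_xN(y+\eta x)-\partial_xN(y)$. Because $y$ has the summand $\zeta$, this has mean at most $\varepsilon^{-9}\eta/s$. Evaluation errors of size $\iota$ add $O(\eta)$. So the computed cuts can be coupled with the exact ones to within $\varepsilon^{100}$, except with negligible probability. Since $\tau\ge\varepsilon^{84}\|u\|$, some computed cut satisfies $|\langle a,u\rangle|\ge\tau/2$.

*The new metric.* There are at most $n^{48}$ cuts. Restoring the scale of $u$ and using $\|u\|_t\ge N(u)/2$, we obtain
$$\|u\|_{\Gamma_j}\|u\|_B\ge\tfrac12n^{-28}\xi\|u\|_t^2\ge\frac{n^{-53}}{8\kappa_j}N(u)^2.$$
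The arithmetic–geometric mean inequality now gives
$$\|u\|_{B_{j+1}}^2\ge n^{-54}N(u)^2/\kappa_j=N(u)^2/\kappa_{j+1}^2.$$
Every exact cut satisfies $|\langle a,u\rangle|\le N(u)$, so $\|u\|_{B_{j+1}}^2\le(2/3+o(1))N(u)^2$. □

**Lemma 11.** *Given a norm satisfying (3) and an $n^{76}$-frame for it, Algorithm 2 returns an $n^{56}$-frame with probability at least $1-n^{-5}$. Moreover:*

1. *the construction uses poly evaluations of $N$ and poly look-ups in the old frame;*
2. *it stores $O(n^{2/3}\log^5n)$ vectors of $O(nb)$ bits each;*
3. *a look-up in the new frame uses $n^{O(\log2\ell)}$ evaluations of $N$ and $O(Jnb)$ working bits, and does not use the old frame.*

**Proof.** The hypothesis of Lemma 10 holds for $j=0$ by (3). By induction it holds for $j=J$, and (12) gives $\kappa_J\le n^{55}$. The output is therefore a $4n^{55}$-frame.

Each of the $J$ runs stores at most $T(k+1)$ vectors. By Lemma 4 and Remark 1, a run makes poly evaluations and look-ups. A look-up in $B_{j+1}$ takes poly look-ups in $B_j$, poly evaluations of $N$, and $O(nb)$ more bits. The recursion has depth $J=O(\log2\ell)$. □

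### 4.4. Main Results

**Theorem 1.** *Let $\varepsilon=n^{-\ell}$ with $1\le\ell\le n$, and let Assumption 1 hold. In the model of Definition 1, Algorithm 3 returns $x\in\mathbb B$ with $F(x)\le F^*+\varepsilon$ with probability at least $2/3$. It uses*
$$n^{O(\log2\ell)}\ \text{queries}\qquad\text{and}\qquad O\big(n^{5/3}\log^5n\,\log(1/\varepsilon)\big)\ \text{bits of memory}.$$

**Proof.** It suffices to show that Step 1 samples an $\varepsilon/2$-optimal point. We follow the algorithm until it does. Until then, every level satisfies $\alpha\ge F^*+\varepsilon/4$. Let $x^*$ be a minimizer.

*Access to the sublevel sets.* Each $Q$ contains $x^*+(\varepsilon/8)(\mathbb B-x^*)$, a ball of radius $\varepsilon/8$. By convexity along rays from $x^*$, the test $\tilde F(x)\le\alpha$ errs only at negligible distance from the boundary of $Q$.

*The invariant.* Put $K=(Q-o)\cap(o-Q)$. We claim that at the start of every iteration,
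$$n^{-7}(Q-Q)\subset K,\qquad A\text{ is an }n^{56}\text{-frame for the norm }N\text{ with unit ball }K.\tag{15}$$
This holds initially. It implies $\mathbb B\subset A^{-1}(Q-o)\subset n^{63}\mathbb B$, so Lemma 3 applies. There are $O(n^8)$ samples in all, so we may treat them as exactly uniform at a total cost of $o(1)$ in probability.

Let $V(\beta)$ be the volume of $\{x\in\mathbb B:F(x)\le\beta\}$. Dilation about $x^*$ gives
$$V(\beta')\le\Big(\frac{\beta'-F^*}{\beta-F^*}\Big)^nV(\beta)\qquad(\beta'\ge\beta>F^*).$$
Thus $V$ is continuous above $F^*$, and the oracle error changes the volumes we use by a factor $1+o(1)$. By the probability integral transform,
$$\nu:=\operatorname{vol}Q'/\operatorname{vol}Q=(1+o(1))U,\tag{16}$$
where $U$ is uniform on $[0,1]$ and independent of the past. Except with probability $O(n^{-4})$, we have $\nu\ge n^{-4}/2$, and Step 2 returns a uniform point $o'$ of $Q'$.

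Let $\bar x$ be the centroid of $Q'$. The classical inclusion $\bar x-Q'\subset n(Q'-\bar x)$ gives $\bar x+(Q'-Q')/(n+1)\subset Q'$. With probability $(1-n^{-5})^n\ge1-n^{-4}$, the point $o'$ lies in $(1-n^{-5})Q'+n^{-5}\bar x$. In that case, the unit ball $K'$ of $N'$ contains $n^{-7}(Q'-Q')$.

It follows that $\varepsilon^9\mathbb B\subset K'\subset\mathbb B$, which is (3). Bisection along the two opposite rays from $o'$ evaluates $N'$ with negligible relative error in $O(b)$ queries.

If the width of a slab is a fraction $\gamma$ of the width of $Q$ in the same direction, then the slab holds at most a fraction $n\gamma$ of the volume of $Q$. Hence $Q'-Q'\supset(\nu/n)(Q-Q)$, and
$$\tfrac12n^{-12}K\subset K'\subset\tfrac12(Q-Q)\subset\tfrac12n^7K.$$
The inequality $2n^{-7}N\le N'\le2n^{12}N$ follows. The proof of Lemma 11 shows that $A$ is in fact a $4n^{55}$-frame, so the rounded table $n^{-13}A/2$ is an $n^{76}$-frame for $N'$. Lemma 11 then restores (15). The total failure probability over $n^3$ iterations is $o(1)$.

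*Termination.* Suppose that all $n^3$ iterations pass without an $\varepsilon/2$-optimal sample. By (16) and the law of large numbers, outside an event of probability $o(1)$ the final volume is at most $2^{-n^3}\operatorname{vol}\mathbb B$. This contradicts the lower bound $(\varepsilon/8)^n\operatorname{vol}\mathbb B$.

*Resources.* The algorithm makes poly look-ups in frames and holds the keys of at most two frames at a time. Lemma 11 gives both bounds. □

**Theorem 2.** *Let $\varepsilon=n^{-\ell}$ with $1\le\ell\le n$, and let Assumption 2 hold. Count memory as in Definition 1, with the random string held by the root. Then the agents can find an $\varepsilon$-optimal point of (2), with probability at least $2/3$, in*
$$(D_{\mathcal G}+1)\,n^{O(\log2\ell)}$$
*communication rounds. Each message has $O(nb+\log m)$ bits. Apart from its objective and its list of neighbors, each agent stores*
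$$O\Big(\Big(\log n+\frac{n^{2/3}\log^5n}{m}\Big)nb+\log m\Big)\ \text{bits}.$$

**Proof.** The root runs Algorithm 3. For a query, it sends the point down the tree, and the rounded local values are added on the way up. Their average is a fixed oracle of the kind required by Assumption 1.

Apart from the keys, the algorithm needs $O(Jnb)=O(nb\log n)$ bits. Key vectors are created one at a time. They are also read one at a time, since a product $Y\theta$ can be accumulated column by column. We can therefore assign the storage positions to the agents cyclically.

Each read or write takes one traversal of the tree. The recursion in Lemma 11 bounds the number of reads and writes by $n^{O(\log2\ell)}$. A last broadcast gives the output to all agents. □

## 5. Case Study: Local Constraints

In both experiments of [1], $g_i$ is the indicator function of a private set, which is a box or a ball. Indicator functions are not Lipschitz, but they can be included without a constraint qualification.

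**Corollary 1.** *Let $\varepsilon=n^{-\ell}$ with $1\le\ell\le n/3$, and let Assumption 2 hold with $\varepsilon^3$ in place of $\varepsilon$. Suppose that agent $i$ can also project onto a closed convex set $\Omega_i$, and that $\Omega=\mathbb B\cap\bigcap_i\Omega_i$ is nonempty. Within the bounds of Theorem 2, and with probability at least $2/3$, the agents find $x\in\mathbb B$ with*
$$F(x)\le\min_\Omega F+\varepsilon,\qquad\max_i\operatorname{dist}(x,\Omega_i)\le3\varepsilon.$$

**Proof.** Put $G(x)=\max_i\operatorname{dist}(x,\Omega_i)$. The function $(\varepsilon F+G-G(0))/2$ is convex and 1-Lipschitz, and one traversal of the tree evaluates it. Minimize it to accuracy $\varepsilon^3\le\varepsilon^2/2$, which only replaces $\ell$ by $3\ell$. The output satisfies
$$\varepsilon F(x)+G(x)\le\varepsilon\min_\Omega F+\varepsilon^2.$$
Both claims follow, because $G\ge0$ and $F$ varies by at most 2 on $\mathbb B$. □

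## 6. Conclusions

For Lipschitz convex problems on a ball and $n^{-n}\le\varepsilon\le1/n$, a randomized algorithm can avoid a polynomial dependence on $1/\varepsilon$ without storing a matrix. About $n^{2/3}$ vectors suffice, and a network can divide them among its agents.

This is a complexity result, not a practical method. The exponents are large and have not been optimized. The distributed version uses function values and a coordinating root, which the algorithms of [1] do not need.

The result also does not settle the whole question of [6]. The query bound is quasi-polynomial, because each of the $O(\log2\ell)$ stages of Algorithm 2 costs a polynomial factor. Whether polynomially many queries suffice with subquadratic memory, and whether the exponent $5/3$ can be lowered toward 1, are not decided here.
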